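# Path Length of Penalty-Proximal Methods in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty-proximal method performs one proximal step on each member of a nondecreasing sequence of penalized convex functions on $\mathbb R^N$. We study the length of its first $T$ steps. If the program has a solution, and if the penalty gaps and the square roots of the tolerances are summable, this length is at most $(\log T)^{O(N)}$; the classical estimate is $O(\sqrt T)$. The order of the exponent is optimal. For every $N\ge2$, there are polyhedral penalties with zero gaps for which the exact iterates converge, while the length eventually exceeds $(\log T)^{N/36}$.

**Key Words.** Convex programming, penalty methods, proximal methods, path length, self-contracted sequences.

## 1. Introduction

Consider the program

$$(\mathrm P)\qquad \alpha=\inf(f(x)\mid x\in C),$$

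where $f:\mathbb R^N\to\mathbb R$ is convex and $C$ is closed and convex. Its solution set $S$ is assumed to be nonempty. Auslender, Crouzeix, and Fedit (Ref. 1) solve (P) with penalty functions that are subject to three axioms only:

(H1) each $\Phi_n:\mathbb R^N\to\mathbb R$ is convex;

(H2) $0\le\Phi_n\le\Phi_{n+1}$;

(H3) $\Phi_n$ vanishes on $C$ and tends pointwise to $+\infty$ outside $C$.

Put $f_n=f+\Phi_n$. Given $x_0$ and tolerances $\epsilon_n\ge0$, their method chooses, for $n\ge1$, a point $x_n$ such that

$$f_n(x_n)+\tfrac12\|x_n-x_{n-1}\|^2\le f_n(x)+\tfrac12\|x-x_{n-1}\|^2+\epsilon_n,\qquad\forall x\in\mathbb R^N. \tag{1}$$

We call $\delta_n=\alpha-\inf f_n$ the *gap*; it is nonnegative and nonincreasing. Theorem 2.2 of Ref. 1 gives the convergence of $\{x_n\}$ under hypotheses which imply

$$\sum_n\delta_n<+\infty,\qquad \sum_n\sqrt{\epsilon_n}<+\infty. \tag{2}$$

We ask how far the iterates can travel under these axioms, that is, how large

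$$L_T=\sum_{n=1}^T\|x_n-x_{n-1}\|$$

can be.

For a single convex function, the answer is known. The exact proximal sequence is self-contracted: each iterate is at least as close as its predecessor to every later iterate. Its length is therefore at most a constant, depending on $N$, times its diameter. This is due to Daniilidis, David, Durand-Cartagena, and Lemenant (Ref. 2), following Manselli and Pucci (Ref. 3); see Refs. 4–7 for extensions. The argument needs the values to decrease along the sequence. In (1), the values $f_n(x_n)$ can rise and fall repeatedly.

When the function varies, convergence is usually obtained from distance estimates (Refs. 1, 8, 9). For exact steps and $x^*\in S$, one has

$$\|x_n-x^*\|^2+\|x_n-x_{n-1}\|^2\le\|x_{n-1}-x^*\|^2+2\delta_n,$$

and hence

$$L_T\le\sqrt T\,\Big[\operatorname{dist}(x_0,S)^2+2\sum_{n\le T}\delta_n\Big]^{1/2}. \tag{3}$$

Finer analyses use more structure, such as power-law parameters (Ref. 10) or a Kurdyka–Łojasiewicz inequality (Ref. 11). Bolte and Pauwels (Ref. 12) have shown that a path of exact Tikhonov minimizers can have infinite length. We know of no earlier estimate for general penalties that improves the exponent $1/2$ in (3).

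We shall prove two results.

(i) Up to a constant, the factor $\sqrt T$ in (3) can be replaced by $(30\log(T+1))^{5N+3}$. With inexact steps, (2) implies $L_T=O((\log T)^{10N+6})$ (Theorem 2.1). No smoothness, error bound, or regularity of the growth of $\Phi_n$ is needed.

(ii) For every $N\ge2$, there is an example with $\delta_n=\epsilon_n=0$ in which the iterates converge and $L_T\ge(\log T)^{N/36}$ for all large $T$ (Theorem 2.2).

Thus the worst-case growth under (2) is $(\log T)^{\Theta(N)}$. We do not determine the best constant in the exponent. The monotonicity in (H2) is responsible for the upper bound: without it, $L_T$ can grow like any power of $T$ less than $1/2$, already in the plane.

The upper bound is proved by induction on the number of directions in which the motion is not yet controlled. A separation into controlled and transversal directions was used for self-contracted curves by Stepanov and Teplitskaya (Ref. 4). Here it is combined with a subdivision of time at points where $f_n(x_n)$ is low. The lower bound uses the familiar device of cutting many disjoint caps off a sphere, inside a recursion which multiplies the length while only adding to $\log T$.

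## 2. Theoretical Results

We write $(x,y)$ for the inner product, $P_V$ for the orthogonal projection onto a subspace $V$, and $\operatorname{prox}(x|g)$ for the minimizer of $g+\frac12\|\cdot-x\|^2$. Logarithms are natural.

A *chain* in a Euclidean space consists of points $y_0,\dots,y_T$ and reals $a_1,\dots,a_T$ such that, with $g_n=y_{n-1}-y_n$,

$$a_n+(g_n,y_m-y_n)\le a_m,\qquad 1\le n\le m\le T. \tag{4}$$

Exact iterates form a chain with $a_n=f_n(x_n)$, because $g_n\in\partial f_n(x_n)$ and $f_n\le f_m$. For every $z$,

$$2(g_n,y_n-z)\le\|y_{n-1}-z\|^2-\|y_n-z\|^2, \tag{5}$$

so that (4) yields

$$2(a_n-a_m)\le\|y_{n-1}-y_m\|^2-\|y_n-y_m\|^2,\qquad n\le m. \tag{6}$$

For an interval $I=\{s+1,\dots,t\}$, with $|I|=t-s$, and for a subspace $V$, define

$$L(I)=\sum_{n\in I}\|g_n\|,\qquad L_V(I)=\sum_{n\in I}\|P_Vg_n\|,$$

$$d(I)=\operatorname{diam}\{y_s,\dots,y_t\},\qquad h(I)=\Big[|I|\Big(a_t-\min_{n\in I}a_n\Big)\Big]^{1/2}.$$

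**Lemma 2.1.** Let $|I|\ge2$. There exists $r$ with $s<r<t$ such that the intervals $I'=\{s+1,\dots,r\}$ and $I''=\{r+1,\dots,t\}$ have at most $3|I|/4$ elements each, and

$$a_r\le\min_{m\in I''}a_m+\frac{3d(I)^2}{2|I|}, \tag{7}$$

$$h(I')+h(I'')\le h(I)+\tfrac54d(I). \tag{8}$$

**Proof.** Let $W$ be the set of integers in $[s+|I|/4,\ s+3|I|/4]$. Then $|W|\ge\lfloor|I|/2\rfloor\ge|I|/3$. Choose $r\in W$ minimizing $a_n$ on $W$.

If $m\in I''\cap W$, then $a_r\le a_m$. If $m\in I''\set?$ lies beyond $W$, summing (6) over $n\in W$ gives $2|W|(a_r-a_m)\le d(I)^2$. This proves (7).

Put $A'=a_r-\min_{I'}a_n$ and $A''=a_t-\min_{I''}a_n$. By (7),

$$A'+A''=\Big(a_t-\min_{I'}a_n\Big)+\Big(a_r-\min_{I''}a_n\Big)\le\frac{h(I)^2+\frac32d(I)^2}{|I|}.$$

The Cauchy–Schwarz inequality gives $h(I')+h(I'')\le[|I|(A'+A'')]^{1/2}$, and (8) follows. □

For this subdivision, define the set of low indices

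$$Z(I)=\{r\}\cup\{m\in I'':a_m\le a_t\}.$$

A *low chord* of $I$ is a vector $y_m-y_{m'}$ with $m,m'\in Z(I)$. The next lemma shows that short low chords confine the path on $I''$, while a long one restricts the motion on $I'$.

**Lemma 2.2.** (i) If every low chord of $I$ has norm at most $\Delta$, then $d(I'')\le3\Delta$.

(ii) Every low chord $u$ of $I$ satisfies

$$\sum_{n\in I'}|(g_n,u)|\le6[d(I)+h(I)]^2.$$

**Proof.** (i) Note that $t\in Z(I)$. Let $n\in I''$ be outside $Z(I)$, and let $q<n<p$ be its nearest neighbors in $Z(I)$. For $q<j\le n$, we have $a_j>a_t\ge a_p$. Hence (6) gives

$$\|y_n-y_p\|\le\|y_q-y_p\|\le\Delta.$$

So $y_r,\dots,y_t$ all lie within distance $\Delta$ of a set of diameter at most $\Delta$.

(ii) Write $d=d(I)$ and $h=h(I)$. Fix $m\in Z(I)$, and put $c_n=(g_n,y_m-y_n)$ for $n\in I'$. By (7) and the definition of $Z(I)$, we have $a_m\le a_t+3d^2/(2|I|)$. Thus (4) gives

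$$c_n\le(h^2+\tfrac32d^2)/|I|.$$

By (5), $-\sum_{I'}c_n\le d^2/2$. Since $|c_n|=2c_n^+-c_n$ and $|I'|\le3|I|/4$,

$$\sum_{n\in I'}|c_n|\le\tfrac32\big(h^2+\tfrac32d^2\big)+\tfrac12d^2\le3(d+h)^2.$$

Apply this to $m$ and to $m'$, and use $u=(y_m-y_n)-(y_{m'}-y_n)$. □

**Lemma 2.3.** Let $T\ge2$. For every chain with $T$ steps, every interval $I$, and every subspace $V$ of codimension $k$,

$$L(I)\le(30\log T)^{5k+2}\,[d(I)+h(I)+L_V(I)].$$

**Proof.** Let $D$ be the least integer with $(4/3)^D\ge T$, so that $1\le D\le5\log T$. Set

$$\sigma(I)=3D\,d(I)+h(I).$$

It is enough to prove, for all $I$ and $V$, that

$$L(I)\le(6D)^{5k}\,[\sigma(I)+9D^2L_V(I)]. \tag{9}$$

For $k=0$, we have $L=L_V$. Assume (9) in codimension $k-1$, fix $I$ and $V$, and denote the bracket in (9) by $B$.

(a) We construct successive generations of disjoint intervals. Generation $0$ consists of $I$. A member $J$ with $|J|=1$ has no successor. Any other member $J$ is divided into $J'$ and $J''$ by Lemma 2.1, and we test whether

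$$\|P_{V^\perp}u\|\le\frac{\sigma(J)}{18D^2},\qquad\text{for all low chords }u\text{ of }J. \tag{10}$$

If (10) holds, both $J'$ and $J''$ enter the next generation. If it fails, only $J''$ does, and $J'$ is *set aside*.

Members of generation $j$ have at most $(3/4)^jT$ elements, so the process ends by generation $D$. The one-element members and the intervals set aside form a partition of $I$.

(b) Suppose that (10) holds. Every low chord satisfies $\|P_Vu\|\le L_V(J)$, so Lemma 2.2(i) gives

$$3D\,d(J'')\le\frac{\sigma(J)}{2D}+9DL_V(J).$$

We also have $d(J')\le d(J)$ and $\frac54d(J)\le\sigma(J)/(2D)$. With (8), this gives

$$\sigma(J')+\sigma(J'')\le(1+1/D)\,\sigma(J)+9DL_V(J).$$

If (10) fails, we use instead $\sigma(J'')\le\sigma(J)$, which holds because $J''$ and $J$ have the same last index.

Let $\Sigma_j$ be the sum of $\sigma(J)$ over generation $j$. Then

$$\Sigma_{j+1}\le(1+1/D)\Sigma_j+9DL_V(I),$$

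so $\Sigma_j\le3B$ for $0\le j\le D$. Summing over all generations, we get

$$\sum_J\sigma(J)\le6DB. \tag{11}$$

(c) Suppose that (10) fails for the chord $u$. Put $e=P_{V^\perp}u/\|P_{V^\perp}u\|$ and $V_1=V\oplus\mathbb Re$. We have $\|P_Vu\|\le d(J)\le\sigma(J)/(3D)$. By Lemma 2.2(ii),

$$\sum_{n\in J'}|(g_n,e)|\le\frac{18D^2}{\sigma(J)}\Big[6\sigma(J)^2+\frac{\sigma(J)}{3D}L_V(J')\Big].$$

Consequently,

$$L_{V_1}(J')\le108D^2\sigma(J)+7DL_V(J').$$

By (8), $\sigma(J')\le2\sigma(J)$. The induction hypothesis, applied to $J'$ and $V_1$, gives

$$L(J')\le(6D)^{5(k-1)}\,[974D^4\sigma(J)+63D^3L_V(J')].$$

(d) A one-element member satisfies $L(J)=d(J)\le\sigma(J)$. Each member contributes at most one piece to the partition in (a). Adding over the pieces and using (11), we obtain

$$L(I)\le(6D)^{5(k-1)}\,[5844D^5+7D]\,B\le(6D)^{5k}B.\qquad\square$$

We now return to the method (1). The estimates below are void when a gap occurring in them is infinite. If $S$ is compact, the gaps are finite from some index on (Ref. 1, Lemma 2.1), and one can start counting there.

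**Theorem 2.1.** Assume (H1)–(H3) and $S\ne\emptyset$, and let $\{x_n\}$ satisfy (1).

(i) For $0\le s<t$, with $\Lambda=(30\log(t-s+1))^{5N+2}$,

$$L_t-L_s\le6\Lambda\Big[\operatorname{dist}(x_s,S)+\sqrt{2(t-s)\delta_{s+1}}\Big]+24\Lambda^2\sum_{n=s+1}^t\sqrt{2\epsilon_n}.$$

(ii) For $T\ge1$, with $\Lambda_T=(30\log(T+1))^{5N+3}$,

$$L_T\le2\Lambda_T\Big[\operatorname{dist}(x_0,S)+\Big(\sum_{n=1}^T\delta_n\Big)^{1/2}\Big]+2\Lambda_T^2\sum_{n=1}^T\sqrt{\epsilon_n}.$$

**Proof.** (a) Let $x^*$ be the point of $S$ nearest to $x_s$. Put $y_s=x_s$ and $\eta_s=0$. For $s<n\le t$, put

$$y_n=\operatorname{prox}(x_{n-1}|f_n),\qquad a_n=f_n(y_n),\qquad\eta_n=\|x_n-y_n\|.$$

Strong convexity and (1) give $\eta_n\le\sqrt{2\epsilon_n}$, as in Lemma 2.2 of Ref. 1. Since $x_{n-1}-y_n\in\partial f_n(y_n)$ and $f_n(x^*)=\alpha$, we have

$$\|y_n-x^*\|^2\le\|x_{n-1}-x^*\|^2+2\delta_n.$$

By induction on $n$, both $\|x_n-x^*\|$ and $\|y_n-x^*\|$ are at most

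$$\Big[\operatorname{dist}(x_s,S)^2+2\sum_{j=s+1}^n\delta_j\Big]^{1/2}+\sum_{j=s+1}^n\eta_j. \tag{12}$$

In particular, they are at most

$$R=\operatorname{dist}(x_s,S)+\sqrt{2(t-s)\delta_{s+1}}+E,\qquad\text{where }E=\sum_{n=s+1}^t\eta_n.$$

(b) Append $y_{t+1}=x^*$ and $a_{t+1}=\alpha$. The subgradient inequality and (H2) give

$$a_n+(y_{n-1}-y_n,y_m-y_n)\le a_m+\eta_{n-1}\|y_m-y_n\|,\qquad s<n\le m\le t+1. \tag{13}$$

We absorb the error by adding one coordinate. Let $K=4\Lambda$ and

$$\Omega_n=\sum_{j=s+1}^n\big[K\eta_{j-1}+K^{-1}\|y_j-y_{j-1}\|\big].$$

For $n\le m$,

$$(\Omega_n-\Omega_{n-1})(\Omega_m-\Omega_n)\ge\eta_{n-1}\|y_m-y_n\|.$$

So, by (13), the points $(y_n,\Omega_n)$ and the values $a_n$ form a chain in $\mathbb R^{N+1}$ with $t-s+1$ steps.

Let $V$ be the last coordinate axis, which has codimension $N$. For the whole chain,

$$d\le2R+\Omega_{t+1},\qquad h\le\sqrt{(t-s+1)\delta_{s+1}}\le R,\qquad L_V=\Omega_{t+1}.$$

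Put $L^*=\sum_{n=s+1}^{t+1}\|y_n-y_{n-1}\|$, so that $\Omega_{t+1}=KE+L^*/K$. Lemma 2.3 gives

$$L^*\le\Lambda(3R+2\Omega_{t+1})=3\Lambda R+8\Lambda^2E+\tfrac12L^*.$$

Since $L_t-L_s\le L^*+2E$, statement (i) follows.

(c) Put $\ell=30\log(T+1)$, $\Delta=\sum_{n\le T}\delta_n$, and $\bar E=\sum_{n\le T}\sqrt{2\epsilon_n}$. Apply (i) to the blocks

$$s=2^j-1,\qquad t=\min(2^{j+1}-1,T),\qquad 1\le2^j\le T.$$

There are at most $\ell/10$ of them. On each one, $(t-s)\delta_{s+1}\le\Delta$, because the gaps are nonincreasing. By (12), started at index $0$,

$$\operatorname{dist}(x_s,S)\le\operatorname{dist}(x_0,S)+\sqrt{2\Delta}+\bar E.$$

Therefore,

$$L_T\le\tfrac35\,\ell^{5N+3}\big[\operatorname{dist}(x_0,S)+2\sqrt{2\Delta}+\bar E\big]+24\,\ell^{10N+4}\bar E.$$

As $\ell\ge20$, this implies (ii). □

A very slow rate of approach to $S$ is then enough for finite length.

**Corollary 2.1.** In the setting of Theorem 2.1, suppose that, for some $p>5N+3$,

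$$\operatorname{dist}(x_n,S)+\sqrt{n\delta_n}=O((\log n)^{-p}),\qquad\sum_n(\log n)^{10N+4}\sqrt{\epsilon_n}<+\infty.$$

Then $\sup_TL_T<+\infty$.

**Proof.** Apply Theorem 2.1(i) with $s=2^j$ and $t=2^{j+1}$, for large $j$. The first term on the right is $O(j^{5N+2-p})$, and the second is summable in $j$ by assumption. □

We turn to the lower bound. Let $F$ be a Euclidean space carrying an additional norm $\nu$. For $x=(\xi,w)\in\mathbb R\times F$, put $\chi(x)=\xi+\nu(w)$. Given $\gamma>0$, a *$\gamma$-run* for $\nu$ consists of points

$$x_0=(1,0),\quad x_1,\ \dots,\quad x_T=(0,0)$$

and affine functions $\ell_1,\dots,\ell_T$ such that:

(R1) $\nabla\ell_n=x_{n-1}-x_n$;

(R2) $\ell_n(x_n)=\max(0,\ell_1(x_n),\dots,\ell_n(x_n))$;

(R3) $\ell_n(x)\le\gamma\chi(x)$ whenever $\chi(x)\le0$;

(R4) each point $x_n=(\xi,w)$ satisfies $0\le\xi\le1$ and $\nu(w)\le1$.

Gradients and lengths are Euclidean. By (R1) and (R2), a run is an exact proximal sequence for the nondecreasing functions $\max(0,\ell_1,\dots,\ell_n)$. Taking $x=(\xi,0)$ and $\xi\to-\infty$ in (R3) shows that each step lowers the first coordinate by at least $\gamma$. Hence

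$$T\le1/\gamma. \tag{14}$$

**Lemma 2.4.** Let $m\ge2$ be an integer and $M=m^8$.

(i) There is a $10^{-2M}$-run in $\mathbb R\times\mathbb R$, for the norm $10m^4|u|$, of length at least $m^4/20$.

(ii) Suppose that $\mathbb R\times F$ contains a $\gamma$-run for $\nu$ of length $\mathcal L$, where $1/\gamma$ is an integer. Then $\mathbb R\times(\mathbb R^9\times F)$ contains a $10^{-2M}\gamma$-run of length at least $m^2\mathcal L/1800$, for the norm

$$\nu'(u,w)=10m^4(\|u\|+2\nu(w)).$$

**Proof.** In case (ii), the new run will alternate slow straight segments with small copies of the given run. Each segment takes ten times fewer steps than the preceding one. Case (i) is the same construction without the copies.

(a) *The skeleton.* Put $\rho=1/(20m^4)$, so that $\rho^2=1/(400M)$. We choose a number $\lambda$ and unit vectors $\theta_1,\dots,\theta_M\in\mathbb R^k$ as follows.

In case (i), take $k=1$, $\theta_i=(-1)^i$, $\lambda=0$, $F=\{0\}$, and $\gamma=1$.

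In case (ii), take $k=9$ and $\lambda=\rho/(90m^2)$. Let the $\theta_i$ be the points $(\zeta,\sqrt{1-\|\zeta\|^2})$ with $3m\zeta\in\{1,\dots,m\}^8$. Their mutual distances are at least $1/(3m)$, so that

$$(\theta_i,\theta_j)\le1-\frac1{18m^2},\qquad i\ne j. \tag{15}$$

Points of the new space are written $x=(z,w)$, with $z=(\xi,u)\in\mathbb R\times\mathbb R^k$. Put

$$\gamma'=10^{-2M}\gamma,\qquad\chi'(x)=\xi+\frac{\|u\|+2\nu(w)}{2\rho},\qquad c=\sqrt{1+4\rho^2}\le\tfrac53.$$

In $\mathbb R\times\mathbb R^k$, let $q_0=(1,0)$ and, for $1\le i\le M$,

$$p_i=\Big(1-\frac i{2M},\ \rho\theta_i\Big),\qquad e_i=\frac1c(2\rho,\theta_i),\qquad q_i=p_i-\lambda e_i,\qquad v_i=q_{i-1}-p_i.$$

The points $p_i,q_i$ lie in $Q=[\frac14,1]\times\{\|u\|\le\rho\}$. The first coordinate of $v_i$ lies in $[1/(4M),1/(2M)]$, and its other component has norm at most $2\rho$. It follows that

$$(v_i,z-p_i)\le\frac1M\quad\text{for }z\in Q,\qquad(v_i,p_i)\ge\frac1{8M}-2\rho^2\ge\frac1{9M}. \tag{16}$$

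For $1\le i\le M+1$, set

$$T_i=10^{M-i+5}m^2/\gamma,\qquad b_i=\frac1{9MT_i}.$$

Then $b_{i+1}=10b_i$ and $\gamma'\le1/(4MT_i)$. In case (ii), $\lambda\rho=1/(36000Mm^2)$, so that

$$b_{M+1}\le\gamma\lambda\rho/2,\qquad\gamma'\le\gamma\lambda\rho. \tag{17}$$

(b) *The new run.* For $i=1,\dots,M$, perform two operations.

First, go from $(q_{i-1},0)$ to $(p_i,0)$ in $T_i$ equal steps, each with the affine function

$$s_i(x)=b_i+(v_i,z-p_i)/T_i.$$

Second, in case (ii), go from $(p_i,0)$ to $(q_i,0)$ along the image of the given run under the similarity $(\xi,w)\mapsto(q_i+\lambda\xi e_i,\lambda w)$. On this $i$th copy, use the functions

$$\ell_{i,n}(x)=b_{i+1}+\lambda^2\ell_n\big(\lambda^{-1}(z-q_i,e_i),\ \lambda^{-1}w\big).$$

After $i=M$, go from $(q_M,0)$ to the origin in one step, with the linear function $s_*(x)=(q_M,z)$.

Property (R1) holds by construction. At every point except the last, $z\in Q$ and $\nu(w)\le\lambda\le\rho/2$; this gives (R4).

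(c) *Verification of (R3).* In case (ii), put $\psi_i(x)=(z-q_i,e_i)+\nu(w)$. Property (R3) of the given run means that

$$\ell_{i,n}(x)\le b_{i+1}+\gamma\lambda\psi_i(x),\qquad\text{whenever }\psi_i(x)\le0. \tag{18}$$

Let $\chi'(x)\le0$. The first coordinate of $v_i$ is at least $1/(4M)\ge4\rho^2$, so $(v_i,z)\le\chi'(x)/(4M)$. With (16), this gives

$$s_i(x)\le\frac{\chi'(x)}{4MT_i}\le\gamma'\chi'(x).$$

In the same way, $s_*(x)\le\chi'(x)/4\le\gamma'\chi'(x)$. For the copies, we have

$$(z,e_i)+\nu(w)\le\frac{2\rho}c\chi'(x)\le\rho\chi'(x),\qquad(q_i,e_i)\ge\frac{2\rho}c-\lambda\ge\frac\rho2.$$

Thus $\psi_i(x)\le\rho\chi'(x)-\rho/2$. By (17) and (18), $\ell_{i,n}(x)\le\gamma'\chi'(x)$.

(d) *Verification of (R2).* By (16),

$$s_j(x)\le b_{j+1},\qquad\text{for }z\in Q. \tag{19}$$

In case (ii), let $j<i$. By (15), $(p_i-p_j,e_j)\le-5\lambda/c\le-3\lambda$. Hence $(z-q_j,e_j)\le-\lambda$ for $z\in[p_i,q_i]$, and so $\psi_j\le0$ on the $i$th copy, endpoints included. Since $\psi_j$ is convex and vanishes at $(q_j,0)$, it is also nonpositive on the $i$th straight segment. By (18),

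$$\ell_{j,n}\le b_{j+1}\quad\text{on the $i$th segment and the $i$th copy},\qquad j<i. \tag{20}$$

On the $i$th segment, $s_i\ge b_i>0$, while all the functions used before this segment are at most $b_i$, by (19) and (20).

At a point reached in the $i$th copy, the current function is at least $b_{i+1}$ and dominates the earlier functions of that copy, by (R2) for the given run. All the functions used before this copy are at most $b_{i+1}$ there.

At the origin, $s_*=0$, and all the other functions are nonpositive by (c). This proves (R2).

(e) *Length.* In case (i), the length is at least $2\rho(M-1)\ge m^4/20$. In case (ii), the copies alone have total length $M\lambda\mathcal L=m^2\mathcal L/1800$. □

**Theorem 2.2.** Let $N\ge2$, $f=0$, and $C=\{0\}\subset\mathbb R^N$. For each of the two statements below, there exist a starting point and polyhedral functions $\Phi_n$ satisfying (H1)–(H3), with $\delta_n=0$, such that the exact iterates converge to $0$ and the statement holds:

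(i) $L_T\ge(\log T)^{N/36}$ for all large $T$;

(ii) $L_T\to+\infty$, although $\|x_T\|\le(\log T)^{-N/36}$ for all large $T$.

**Proof.** (a) Let $\kappa=\lfloor(N-2)/9\rfloor$. We work in $\mathbb R^{2+9\kappa}\subset\mathbb R^N$; the affine functions will not depend on the remaining coordinates. Below, $c_1,c_2$ are positive constants depending only on $N$.

Apply Lemma 2.4(i), and then Lemma 2.4(ii) $\kappa$ times, with the same $m$. By (14), we obtain a run $\mathcal R_m$ with at most $10^{2(\kappa+1)m^8}$ steps and with length at least $c_1m^{2\kappa+4}$. Its norm $\nu_m$ dominates the Euclidean norm and is nondecreasing in $m$.

(b) Fix $q\ge1$. For $j\ge1$, put $m_j=4^j$ and $\lambda_j=m_j^{-q}$, so that $\lambda_{j+1}\le\lambda_j/4$. Let $o_j=(2\lambda_j,0)$. The $j$th block is the image of $\mathcal R_{m_j}$ under $x\mapsto o_j+\lambda_jx$, with the functions $\lambda_j^2\ell_n((x-o_j)/\lambda_j)$. It leads from $(3\lambda_j,0)$ to $(2\lambda_j,0)$. Join it to the next block by one step, with the function

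$$(\xi,w)\mapsto(2\lambda_j-3\lambda_{j+1})(\xi-3\lambda_{j+1}).$$

By (R4), every point after the $j$th block satisfies

$$\xi\le3\lambda_{j+1},\qquad\nu_{m_j}(w)\le\lambda_{j+1},$$

and so does the origin. At such points, the joining function is nonpositive. By (R3), so are all the functions of the $j$th block.

Renumbering consecutively, we obtain points $x_n\to0$ and affine functions $\ell_n$ which satisfy (R1), (R2), and $\ell_n(0)\le0$ for all $n$. With $r_n=\sup_{i\ge n}\|x_i\|_\infty$, define

$$\Phi_n(x)=\max(0,\ell_1(x),\dots,\ell_n(x))+n(\|x\|_\infty-r_n)^+.$$

These functions are polyhedral, satisfy (H1)–(H3), and have minimum value $0$. Moreover, $\Phi_n\ge\ell_n$, with equality at $x_n$. Hence $x_{n-1}-x_n\in\partial\Phi_n(x_n)$, which means that $x_n=\operatorname{prox}(x_{n-1}|\Phi_n)$.

(c) Let the index $T$ lie between the ends of blocks $j$ and $j+1$. Then

$$\log T\le c_2m_j^8,\qquad L_T\ge c_1\sum_{i\le j}m_i^{2\kappa+4-q},\qquad\|x_T\|\le4m_j^{-q}.$$

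Since $\kappa\ge(N-10)/9$, we have $(2\kappa+3)/8>N/36$. The choice $q=1$ gives (i), and the choice $q=2\kappa+4$ gives (ii). □

**Remark 2.1.** Statement (ii) shows that the exponent $p$ in Corollary 2.1 must also grow linearly with $N$. The restriction $N\ge2$ is necessary. If $N=1$ and $\delta_n=\epsilon_n=0$, then $x_n$ lies between $x_{n-1}$ and any solution, so the length is finite.

## 3. Computational Consequences

The constants in Theorem 2.1 are large. The consequences below concern the asymptotic behavior in a fixed dimension.

**3.1.** A usual stopping test is $\|x_n-x_{n-1}\|\le\tau$. It controls stationarity for the current penalized problem, since $y_n=\operatorname{prox}(x_{n-1}|f_n)$ satisfies

$$\operatorname{dist}(0,\partial f_n(y_n))\le\|x_n-x_{n-1}\|+\sqrt{2\epsilon_n}.$$

The estimate (3) guarantees, for exact steps and summable gaps, that the test is met within $O(\tau^{-2})$ iterations. Under (2), Theorem 2.1 reduces this to

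$$O\big(\tau^{-1}(\log(1/\tau))^{10N+6}\big).$$

Indeed, at least half of the first $T$ steps have length at most $2L_T/T$.

**3.2.** Let $C=\{x:c_i(x)\le0,\ 1\le i\le r\}$, with $c_i$ real-valued and convex, and suppose that (P) has a Kuhn–Tucker vector $\bar u$. Take $\Phi_n=k_n\sum_i(c_i^+)^2$, with $0<k_n\nearrow+\infty$. The inequality

$$k(t^+)^2\ge ut-u^2/(4k),\qquad u\ge0,$$

gives $\delta_n\le\|\bar u\|^2/(4k_n)$. For exact steps, therefore,

$$L_T\le\Lambda_T\Big[2\operatorname{dist}(x_0,S)+\|\bar u\|\Big(\sum_{n\le T}1/k_n\Big)^{1/2}\Big].$$

This is polylogarithmic as soon as $k_n\ge n$, however irregular the increases of $k_n$ may be. The same estimate holds if each constraint has its own nondecreasing weight, at least equal to $k_n$.

The penalties of Theorem 2.2 are built by accumulating cutting planes, and they are not of the form $k_n\Phi$. We make no claim that the upper bound is sharp for that narrower class.

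**3.3.** The monotonicity in (H2) cannot be dropped. Take $N=2$, $f=0$, $C=\{0\}$, and $0<\beta<1$. Let $x_0$ be a unit vector spanning a line $D_0$. Obtain $D_n$ by rotating $D_{n-1}$ through the angle $\sqrt{\beta/n}$, and let $x_n$ be the projection of $x_{n-1}$ onto $D_n$. Then $\|x_n\|$ is of order $n^{-\beta/2}$, and $L_T$ is of order $T^{(1-\beta)/2}$. This is the exact proximal sequence for

$$\Phi_n(x)=\operatorname{dist}(x,D_n)+n(\|x\|-\|x_n\|)^+,$$

and these functions are nonnegative, satisfy (H1) and (H3), and have zero gaps.

Finally, no bound independent of the dimension can improve (3). Take $N=T$, the same $f$ and $C$, $x_0=(1,\dots,1)$, and

$$\Phi_n(x)=n\sum_{i\le\min(n,N)}|x^{(i)}|.$$

Each of the first $T$ steps sets one coordinate to zero, so that $L_T=\sqrt T\operatorname{dist}(x_0,S)$.
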